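# Sharp probability levels for the CVaR relaxation of second order dominance constraints without a Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Shi and Sun relaxed the sampled second order stochastic dominance (SSD) constraints of a portfolio problem to one Conditional Value at Risk (CVaR) constraint at level $\beta$. Under a Slater condition they proved convergence when first $\beta\to1$ and then the sample size $N\to\infty$. That condition cannot hold when the thresholds cover the range of the benchmark. We remove it and determine how fast $\beta$ may tend to 1 with $N$.

Suppose that the returns have bounded support and a density in $L^p$, $1<p\le\infty$, and let $q$ be the conjugate exponent. If the benchmark is an admissible portfolio, then feasible sets, optimal values and optimal solutions converge almost surely for all such models if and only if $\liminf N(1-\beta_N)^{2+4q}>0$. For other nonzero benchmark portfolios, dominated by at least two admissible portfolios, the exponent is $2+6q$. For bounded densities the critical orders of $1-\beta_N$ are therefore $N^{-1/6}$ and $N^{-1/8}$. In both cases, letting $N\to\infty$ before $\beta\to1$ needs only a density and a first moment. For admissible benchmarks and bounded returns we also bound the loss in optimal value at each sample size, and show that the order of the bound is sharp.

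*2020 Mathematics Subject Classification.* 91G10; 90C15.

*Key words and phrases.* Portfolio selection, second order dominance, CVaR approximation, sample average approximation, constraint qualification.

## 1. Introduction

An SSD constraint requires that no risk-averse investor prefer a given benchmark to the selected portfolio. Optimization under such constraints was introduced by Dentcheva and Ruszczyński [3], who applied it to portfolio selection in [4]. The constraint consists of one expected shortfall inequality for each threshold. In practice the expectations are replaced by sample averages, which gives the sample average approximation (SAA).

Convergence theory for SAA usually relies on strict feasibility or on a modification of the constraints. Liu and Xu [10] obtained stability and exponential convergence under a Slater condition. Dentcheva and Römisch [2] proved stability and limit theorems under uniform dominance on a compact interval, and Sun and Xu [14] treated stationary points under a constraint qualification. It is well known that the complete SSD constraint has no Slater point. Hu, Homem-de-Mello and Mehrotra [6] and Kaňková and Omelčenko [7] work with relaxed constraints.

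Building on the CVaR approximation of robust constraints by Anderson, Xu and Zhang [1], Xue, Shi and Sun [15] replaced the largest sampled violation by the CVaR of the violations at level $\beta<1$. Their main result [15, Theorem 3.5] concerns continuous returns with bounded support. It states that, under a Slater condition, optimal values and solutions converge in the iterated limit $\lim_{N\to\infty}\lim_{\beta\to1}$. More recently, Light [9] gave finite-sample guarantees for comparing two fixed distributions in a CVaR-type relaxed order, and Dentcheva and Yi [5] studied a relaxation by mass transport.

The theorem of [15] leaves two questions open. Its inner limit removes the relaxation, so it does not say how $\beta$ should depend on $N$. Moreover, the threshold interval in [15] contains the range of the benchmark, and on such an interval the Slater condition is never satisfied. This paper answers both questions for the model of [15], without changing the model.

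We assume that the returns have a density and that either (I) the benchmark is an admissible portfolio, or (II) it is another nonzero portfolio, dominated by at least two admissible ones. The contributions are the following.

- **No Slater condition.** With only a first moment, the relaxation converges almost surely to the complete SSD problem when $N\to\infty$ first and $\beta\to1$ afterwards (Theorem 3.5). In the order used in [15], convergence can fail even for a bounded density with bounded support.

- **The exact range of joint limits.** For bounded support and densities in $L^p$, $p>1$, put $\kappa=1+2q$ in case (I) and $\kappa=1+3q$ in case (II), where $1/p+1/q=1$. Levels $\beta_N\to1$ give convergence for every such model exactly when $\liminf N(1-\beta_N)^{2\kappa}>0$ (Theorems 3.6 and 4.2). The criterion is the same for almost sure convergence and for convergence in probability. For $p=1$, no sequence works for all models.

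- **A sharp finite-sample bound.** In case (I), with bounded returns and an $L^p$ bound on two-dimensional marginal densities, the expected loss in optimal value is at most a constant times $(1-\beta)^{-\kappa}N^{-1/2}$. The constant does not depend on the number of assets, and the order is attained (Theorems 3.7 and 4.2).

The main idea is that diversification supplies the missing slack. The midpoint of two feasible portfolios satisfies the shortfall inequality strictly at almost every benchmark outcome, and this is enough for a CVaR constraint. Lemma 3.1 quantifies the slack and produces the exponents.

Section 2 describes the model. Section 3 contains the convergence analysis, Section 4 proves sharpness, and Section 5 concludes.

## 2. The CVaR relaxation of the SSD constrained portfolio problem

Let $\xi$ be an integrable random vector of returns of $n\ge2$ assets. The admissible portfolios form the simplex $X_0=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$. The benchmark return is $Y=\bar x^T\xi$, where $\bar x\in\mathbb R^n$.

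For a random variable $Z$, let $F_Z$ be its distribution function and put $\varphi_Z(\eta)=\mathbb E(\eta-Z)_+$. This function is convex, with right derivative $F_Z$. Define
$$H(x,\eta,\xi)=(\eta-x^T\xi)_+-(\eta-\bar x^T\xi)_+,\qquad h(x,\eta)=\mathbb E H(x,\eta,\xi).$$
The SSD problem is
$$\min_{x\in S}\ -\mathbb E[x^T\xi],\qquad S=\{x\in X_0: h(x,\eta)\le0\ \ \forall\eta\in\mathbb R\}.\tag{1}$$
Its optimal value is $v^*$ and its solution set is $X^*$.

The function $h(x,\cdot)$ is convex on each gap of the support of $Y$, nondecreasing to the left of the support, and nonincreasing to the right of it. Hence, as in [3],
$$x\in S\iff h(x,\cdot)\le 0\text{ on }\operatorname{supp}Y\qquad(x\in X_0).\tag{2}$$

Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$, and let $P_N$ denote the average over the first $N$. Put $h_N(x,\eta)=P_NH(x,\eta,\cdot)$ and $\eta_j=\bar x^T\xi_j$. Throughout, $\beta\in(0,1)$, $\alpha=1-\beta$ and $\alpha_N=1-\beta_N$. Following [13], for $w\in\mathbb R^N$ let
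$$\operatorname{CVaR}^N_\beta(w)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1{\alpha N}\sum_{j=1}^N(w_j-\zeta)_+\Big\}.$$
The relaxation proposed in [15] is
$$\min_{x\in S_N(\beta)}-P_N[x^T\xi],\qquad S_N(\beta)=\big\{x\in X_0:\operatorname{CVaR}_\beta^N\big((h_N(x,\eta_j))_{j\le N}\big)\le0\big\}.\tag{3}$$
Its optimal value is $v_N(\beta)$, equal to $+\infty$ if it is infeasible, and its solution set is $X_N(\beta)$. The set $S_N(\beta)$ is compact and convex, shrinks as $\beta$ increases, and contains $\bar x$ if $\bar x\in X_0$.

Distances are taken in the $\ell_1$ norm. Let $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$, and let $\mathbb H$ be the Hausdorff distance. We measure the error of (3) by
$$e_N(\beta)=\mathbb H(S_N(\beta),S)+|v_N(\beta)-v^*|+\mathbb D(X_N(\beta),X^*),$$
with $e_N(\beta)=\infty$ if $S_N(\beta)$ is empty.

**Lemma 2.1.** *Let $w\in\mathbb R^N$.*

*(i) $\operatorname{CVaR}_\beta^N(w)$ lies between the $\lceil\alpha N\rceil$-th largest entry and the largest entry of $w$.*

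*(ii) Let $s\ge0$. If $w_j\le\Delta$ for all $j$, and $w_j\le\Delta-s$ for all but at most $\alpha N/2$ indices, then $\operatorname{CVaR}^N_\beta(w)\le\Delta-s/2$.*

*Proof.* If $w'$ is the $\lceil\alpha N\rceil$-th largest entry, the expression being minimized is at least $\zeta+(w'-\zeta)_+\ge w'$. For the two upper bounds take $\zeta=\max_jw_j$ and $\zeta=\Delta-s$. ∎

In [15] the thresholds range over an interval $[a,b]$ containing the range of $Y$. By (2), that problem is (1). The Slater condition of [15] asks for $x\in X_0$ with $\sup_{[a,b]}h(x,\cdot)<0$. But $h(x,a)=\mathbb E(a-x^T\xi)_+\ge0$ for every $x$, so a different argument is needed. Remark 1 below covers shorter intervals, on which a Slater point may exist.

## 3. Convergence analysis

**Assumption 1.** The vector $\xi$ is integrable and has a Lebesgue density, and one of the following holds:

- (I) $\bar x\in X_0$;
- (II) $\bar x\notin X_0$, $\bar x\ne0$, and $S$ has at least two points.

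**Assumption 2.** The support of $\xi$ is bounded, and its density belongs to $L^p$, where $1<p\le\infty$.

Under Assumption 2, let $q\in[1,\infty)$ be conjugate to $p$, and set
$$\kappa=1+2q\ \text{ in case (I)},\qquad \kappa=1+3q\ \text{ in case (II)}.\tag{4}$$
We then fix a compact interval $\mathcal I$, of length $D$, containing the values of $Y$ and of all $x^T\xi$, $x\in X_0$. By Hölder's inequality on the fibres, every surjective linear image of $\xi$ has a density in $L^p$.

Lebesgue measure is written $|\cdot|$. Positive constants $c,C$ may depend on the model unless stated otherwise, while $c_q,C_q$ depend only on $q$.

### 3.1. The slack created by diversification

In this subsection Assumption 1 holds and $S$ has at least two points. Choose distinct $x',x''\in S$, with $x'=\bar x$ in case (I), and put
$$\hat x=\tfrac12(x'+x''),\qquad U=x'^T\xi,\qquad V=x''^T\xi,\qquad W=\tfrac12(U+V).$$
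Distinct points of $X_0$ are linearly independent, so $(U,V)$ has a density. Let $\mu$ be the average of the laws of $U$ and $V$, and let $\varphi_\mu=(\varphi_U+\varphi_V)/2$. Define
$$g=\varphi_\mu-\varphi_W,\qquad u=\varphi_Y-\varphi_W=-h(\hat x,\cdot).$$
A direct calculation gives
$$g(\eta)=\tfrac12\,\mathbb E\big[\min\{|\eta-U|,|\eta-V|\}\,\mathbf 1\{\eta\text{ lies between }U\text{ and }V\}\big].\tag{5}$$
Since $x',x''\in S$, we have $0\le g\le u$.

**Proposition 3.1.** *$u(Y)>0$ almost surely.*

*Proof.* Let $K=\{u=0\}$, a closed set on which $g=0$. Apply (5) on a countable dense subset of $K$. It follows that, almost surely, the open interval between $U$ and $V$ contains no point of $K$. Since $U\ne V$ almost surely, $P(W\in K)=0$.

The function $u$ is nonnegative and continuously differentiable, so $F_Y-F_W=u'=0$ on $K$. Hence $Y$ and $W$ give the same mass to every component of $\mathbb R\setminus K$. Therefore $P(Y\notin K)=P(W\notin K)=1$. ∎

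For $\rho\in(0,1)$, let $Q(\rho)=\inf\{t:P(u(Y)\le t)\ge\rho\}$. Then
$$Q(\rho)>0,\qquad P(u(Y)<Q(\rho))\le\rho\le P(u(Y)\le Q(\rho)).$$
Let $Q_U$ and $Q_V$ be the corresponding quantile functions of $g(U)$ and $g(V)$. We next bound these functions from below.

**Lemma 3.1.** *Let $U,V$ take values in an interval of length $D$ and have a joint density of $L^p$ norm at most $\Lambda$, $1<p\le\infty$. Let $g$ be given by (5). Then every nonempty Borel subset $B$ of the interval satisfies*
$$P(U\in B)^{1+2q}\le C_qD^2\Lambda^{2q}\,|B|\,\sup_Bg.\tag{6}$$

*Proof.* By inner regularity we may take $B$ compact, with $\rho=P(U\in B)>0$. Put $\varepsilon=\sup_Bg$. Hölder's inequality gives $P((U,V)\in E)\le\Lambda|E|^{1/q}$ for Borel sets $E\subset\mathbb R^2$.

For $0<R\le D$, let $z=P(U\in B,\ R<V-U\le2R)$. Cover the given interval by at most $3D/R$ closed intervals $I$ of length at most $R/2$. For each $I$ meeting $B$, put $t_I=\max(B\cap I)$.

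If $U\in B\cap I$ and $V-U>R$, then $t_I$ lies between $U$ and $V$ and is closer to $U$. By (5) and Markov's inequality, for $r>0$,
$$P(U\in B\cap I,\ V-U>R,\ t_I-U>r)\le 2g(t_I)/r\le2\varepsilon/r.$$
The remaining outcomes counted in $z$ lie in the parallelograms $\{t_I-r\le U\le t_I,\ R<V-U\le2R\}$. These have total area at most $3Dr$. Thus
$$z\le\Lambda(3Dr)^{1/q}+\frac{6D\varepsilon}{Rr}.$$
If $z>0$, choose $r$ so that the first term equals $z/2$. This yields
$$(z/2)^{1+q}\le18D^2\Lambda^q\varepsilon/R.$$
This bound is trivial when $z=0$, in particular when $R>D$. By reflection it also holds with $U-V$ in place of $V-U$. Summing over $R=L,2L,4L,\dots$ gives, for every $L>0$,
$$P(U\in B,\ |V-U|>L)\le C_q\big(D^2\Lambda^q\varepsilon/L\big)^{1/(1+q)}.$$
On the other hand,
$$P(U\in B,\ |V-U|\le L)\le\Lambda(2L|B|)^{1/q}.$$
The last bound equals $\rho/2$ for $L=(\rho/(2\Lambda))^q/(2|B|)$. With this choice we obtain $\rho^{1+q}\le C_qD^2\Lambda^{2q}|B|\,\varepsilon\rho^{-q}$, which is (6). ∎

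In case (I) we have $U=Y$, so Lemma 3.1 applies directly to the benchmark. In case (II) the estimate has to be transferred to the law of $Y$, at the cost of a factor $\rho^q$. The second step below uses the conjugacy between shortfall and Lorenz functions [11]; compare [5, Theorem 2].

**Lemma 3.2.** *Under Assumption 2 there is $c>0$ such that*
$$Q(\rho)\ge c\rho^q\min\{\rho,\ Q_U(\rho/2),\ Q_V(\rho/2)\}\qquad(0<\rho<1).$$

*Proof.* Let $\Lambda_Y$ be the $L^p$ norm of the density of $Y$. Put $c_0=(4\Lambda_Y)^{-q}/64$ and $\varepsilon=Q(\rho)>0$. We may assume $\varepsilon\le c_0\rho^{1+q}$, since otherwise the claim holds. Set
$$J=\Big\lfloor\sqrt{c_0\rho^{1+q}/\varepsilon}\Big\rfloor\ge1,\qquad r=\frac1{4J}\Big(\frac{\rho}{4\Lambda_Y}\Big)^q.$$
Then $\Lambda_Y(4Jr)^{1/q}=\rho/4$ and $4J\varepsilon/r\le\rho/4$.

*Step 1: a set of quantile levels of measure at least $\rho/2$.* Intersect $\mathcal I\cap\{u\le\varepsilon\}$ with a closed half-line to obtain a compact set $B$ with $P(Y\in B)=\rho$. Cut $\mathcal I$ at equally spaced points and at quantiles of $P(Y\in B\cap\cdot)$. This gives at most $2J$ nonoverlapping closed intervals $I$ with
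$$|I|\le D/J,\qquad P(Y\in B\cap I)\le\rho/J.$$
For each $I$ meeting $B$, let $s_I=\min(B\cap I)$ and $t_I=\max(B\cap I)$. We have $\varphi_W\le\varphi_Y$ everywhere and $\varphi_W\ge\varphi_Y-\varepsilon$ on $B$. By convexity,
$$F_W(s_I)\le\frac{\varphi_W(s_I+r)-\varphi_W(s_I)}r\le F_Y(s_I+r)+\frac\varepsilon r,$$
and similarly $F_W(t_I)\ge F_Y(t_I-r)-\varepsilon/r$. Hence the nonnegative numbers $m_I=\min\{F_W(t_I)-F_W(s_I),\ \rho/J\}$ satisfy
$$m_I\ge P(Y\in B,\ s_I+r<Y<t_I-r)-2\varepsilon/r.$$
The omitted end pieces have total length at most $4Jr$. Therefore
$$\sum_Im_I\ge\rho-\Lambda_Y(4Jr)^{1/q}-4J\varepsilon/r\ge\rho/2.$$
The intervals $T_I=(F_W(s_I),F_W(s_I)+m_I)\subset(0,1)$ are disjoint, so their union has measure at least $\rho/2$.

*Step 2: $g$ is small at the corresponding quantiles of $\mu$.* Let $z\in T_I$, and let $\eta$ be the lower $z$-quantile of $\mu$. Then $\eta$ minimizes $y\mapsto\varphi_\mu(y)-z(y-s_I)$. Hence
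$$\varphi_\mu(\eta)-z(\eta-s_I)\le\varphi_\mu(s_I)\le\varphi_W(s_I)+\varepsilon.$$
The convex function $y\mapsto\varphi_W(y)-z(y-s_I)$ attains its minimum in $[s_I,t_I]$, where its slope is at least $-\rho/J$. Hence
$$\varphi_W(\eta)-z(\eta-s_I)\ge\varphi_W(s_I)-\rho D/J^2.$$
Subtract, and use $J^2\ge c_0\rho^{1+q}/(4\varepsilon)$. This gives $g(\eta)\le\varepsilon+\rho D/J^2\le C\varepsilon\rho^{-q}$.

By Step 1, $\mu\{g\le C\varepsilon\rho^{-q}\}\ge\rho/2$. The same inequality then holds for the law of $U$ or for the law of $V$. Thus $\min\{Q_U(\rho/2),Q_V(\rho/2)\}\le C\varepsilon\rho^{-q}$. ∎

**Proposition 3.2.** *Under Assumption 2,*
$$\sum_{k\ge1}\frac{2^{-k\kappa}}{Q(2^{-k})}<\infty.\tag{7}$$

*Proof.* Fix $m$. For $k=m,m-1,\dots,1$, choose pairwise disjoint Borel sets
$$B_k\subset\mathcal I\cap\{g\le Q_U(2^{-k})\},\qquad P(U\in B_k)=2^{-k-1}.$$
This is possible because $U$ is atomless, the containing set has mass at least $2^{-k}$, and the sets already chosen have total mass less than $2^{-k-1}$. Lemma 3.1 gives
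$$2^{-k(1+2q)}\le C|B_k|\,Q_U(2^{-k}).$$
Since $\sum_k|B_k|\le D$ and $m$ is arbitrary, $\sum_k2^{-k(1+2q)}/Q_U(2^{-k})<\infty$. The same holds for $Q_V$.

In case (I), $Q\ge Q_U$, and (7) follows. In case (II), Lemma 3.2 bounds the $k$-th term of (7) by a constant times
$$2^{-2kq}+\frac{2^{-k(1+2q)}}{Q_U(2^{-k-1})}+\frac{2^{-k(1+2q)}}{Q_V(2^{-k-1})},$$
which is summable. ∎

Property (7) is stronger than the bound $Q(\rho)\ge c\rho^\kappa$. It is the reason why almost sure convergence will need no iterated logarithm factor.

### 3.2. Convergence of feasible sets, values and solutions

**Lemma 3.3.** *Let $\xi$ be integrable and $S\neq\emptyset$. With probability one, the following holds for all sequences $N_m\to\infty$ and $\beta_m\to1$: if $\mathbb D(S,S_{N_m}(\beta_m))\to0$, then $e_{N_m}(\beta_m)\to0$.*

*Proof.* The function $h_N$ is Lipschitz with constant $1+P_N\|\xi\|_\infty$. By the strong law on a countable dense set, $h_N\to h$ locally uniformly, almost surely. We may also assume that $P_N\xi\to\mathbb E\xi$ and that the empirical distribution function of $Y$ converges uniformly.

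Suppose that $x_m\in S_{N_m}(\beta_m)$ and, along a subsequence, $x_m\to x\notin S$. By (2), $h(x,\eta)>0$ for some $\eta\in\operatorname{supp}Y$. Then $h_{N_m}(x_m,\cdot)>0$ on a fixed interval around $\eta$ for large $m$. The fraction of the $\eta_j$ in this interval has a positive limit, so it eventually exceeds $1-\beta_m$. This contradicts Lemma 2.1(i).

Thus $\mathbb H(S_{N_m}(\beta_m),S)\to0$. The objectives converge uniformly on the compact set $X_0$. Hence the optimal values converge, and every cluster point of optimal solutions belongs to $X^*$. ∎

It remains to approximate points of $S$ by points of $S_N(\beta)$. Put
$$\Delta_N(x)=\sup_\eta|h_N(x,\eta)-h(x,\eta)|.$$
This is at most the sum of the $L^1(\mathbb R)$ errors of the empirical distribution functions of $x^T\xi$ and $Y$. For integrable variables these errors tend to zero almost surely. Also, an empirical distribution function has pointwise variance at most $1/(4N)$. Hence, for $x\in X_0$,
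$$\Delta_N(x)\to0\ \text{ a.s.},\qquad\text{and}\qquad\mathbb E\Delta_N(x)\le D/\sqrt N\ \text{ under Assumption 2}.\tag{8}$$

In the setting of Section 3.1, let $G_N(\alpha)$ be the event that $u(\eta_j)<Q(\alpha/4)$ for at most $\alpha N/2$ indices $j\le N$. Chernoff's bound gives
$$P(G_N(\alpha)^c)\le e^{-\alpha N/12}.\tag{9}$$
The next lemma adapts Robinson's argument [12] of mixing with a strictly feasible point.

**Lemma 3.4.** *In the setting of Section 3.1, let $x\in S$, $\Delta=\max\{\Delta_N(x),\Delta_N(\hat x)\}$ and $t=2\Delta/Q(\alpha/4)$. If $G_N(\alpha)$ occurs and $t\le1$, then $(1-t)x+t\hat x\in S_N(\beta)$.*

*Proof.* By convexity, $h_N((1-t)x+t\hat x,\eta)\le\Delta-tu(\eta)$ for all $\eta$. Apply Lemma 2.1(ii) with $s=tQ(\alpha/4)=2\Delta$. ∎

**Theorem 3.5.** *Under Assumption 1, with probability one,*
$$\lim_{\beta\to1}\ \limsup_{N\to\infty}\ e_N(\beta)=0.$$

*Proof.* We first show that, almost surely, $\mathbb D(S,S_N(\beta))\to0$ for every $\beta<1$. If $S$ is a singleton, we are in case (I) and $S=\{\bar x\}\subset S_N(\beta)$.

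Otherwise, (8), (9), the Borel–Cantelli lemma and Lemma 3.4 give $\operatorname{dist}(x,S_N(\beta))\to0$ almost surely. This holds simultaneously for rational $\beta$ and for $x$ in a countable dense subset of $S$. Compactness of $S$ makes the convergence uniform in $x$, and monotonicity extends it to every $\beta<1$.

If the theorem failed at such a sample point, we could choose $\beta_m\to1$ and $N_m\to\infty$ with $\mathbb D(S,S_{N_m}(\beta_m))\le1/m$ and $e_{N_m}(\beta_m)$ bounded away from zero. Lemma 3.3 excludes this almost surely. ∎

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold, and let $\kappa$ be given by (4). If $\beta_N\to1$ and*
$$\liminf_{N\to\infty}N(1-\beta_N)^{2\kappa}>0,\tag{10}$$
*then $e_N(\beta_N)\to0$ with probability one.*

*Proof.* If $S$ is a singleton, apply Lemma 3.3. Otherwise use the setting of Section 3.1.

By (10), there is $c>0$ with $\alpha_N\ge4cN^{-1/(2\kappa)}$ for large $N$. By (9), almost surely $G_N(\alpha_N)$ occurs for all large $N$.

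Let $M_k=\lfloor(c2^k)^{2\kappa}\rfloor$. For large $k$ and $M_{k-1}<N\le M_k$, we have $\alpha_N/4\ge2^{-k}$.

Fix $x\in S$ and $\theta>0$. The process $N\Delta_N(x)$ is a submartingale, being the supremum over rational $\eta$ of absolute values of martingales. Doob's inequality and (8) give
$$P\Big(\max_{M_{k-1}<N\le M_k}\Delta_N(x)>\theta Q(2^{-k})\Big)\le\frac{D\sqrt{M_k}}{\theta M_{k-1}Q(2^{-k})}\le\frac{C\,2^{-k\kappa}}{\theta\,Q(2^{-k})},$$
with $C$ independent of $k$. By (7), these probabilities are summable. Therefore $\Delta_N(x)/Q(\alpha_N/4)\to0$ almost surely.

Apply this to $\hat x$ and to a countable dense subset of $S$. Lemma 3.4 and compactness give $\mathbb D(S,S_N(\beta_N))\to0$ almost surely. Lemma 3.3 completes the proof. ∎

**Remark 1.** Suppose instead that the thresholds in (1) are restricted to an interval $[a,b]$ with a Slater point $\hat x$, and that the $\eta_j$ are projected onto $[a,b]$. Then (2) holds with the support of the projected benchmark, so Lemma 3.3 remains valid. Lemma 3.4 holds without the event $G_N(\alpha)$, with $Q(\alpha/4)$ replaced by the constant $-\max_{[a,b]}h(\hat x,\cdot)>0$. By (8), every sequence $\beta_N\to1$ then gives almost sure convergence, for every integrable $\xi$.

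### 3.3. Finite-sample bounds

**Theorem 3.7.** *Let $\bar x\in X_0$, and let $\xi$ have a density and take values in $[-1,1]^n$. Let $1<p\le\infty$. Suppose that $(Y,z^T\xi)$ has a density of $L^p$ norm at most $\Lambda$ whenever $\sum_iz_i=0$ and $\|z\|_1=1$. Then, for all $N$ and $\beta$,*
$$\mathbb E\,(v_N(\beta)-v^*)_+\le\frac{C_q(1+\Lambda^{2q})}{(1-\beta)^{1+2q}\sqrt N},\tag{11}$$
*and, with an absolute constant $C$,*
$$\mathbb E\sup_{x\in S_N(\beta)}\ \sup_{\eta\in\mathbb R}h(x,\eta)\le2(1-\beta)+C\sqrt{\frac{\log(2n)}N}.\tag{12}$$

*Proof.* Fix $x^*\in X^*$. The sample objective is 1-Lipschitz, and its variance at $x^*$ is at most $1/N$. Hence
$$\mathbb E(v_N(\beta)-v^*)_+\le N^{-1/2}+\mathbb E\operatorname{dist}(x^*,S_N(\beta)).$$
If $x^*=\bar x$, the distance is zero. Otherwise write $x^*=\bar x+\delta z$, with $0<\delta\le2$ and $\|z\|_1=1$, and take $x''=x^*$ in Section 3.1.

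The density of $(U,V)$ has $L^p$ norm at most $\Lambda\delta^{-1/q}$. Lemma 3.1 with $B=[-1,1]\cap\{u\le Q(\alpha/4)\}$ gives
$$1/Q(\alpha/4)\le C_q\Lambda^{2q}\delta^{-2}\alpha^{-1-2q}.\tag{13}$$

Put $Z=z^T\xi$, so that $|Z|\le1$. For $s\ge0$,
$$H(\bar x+sz,\eta,\xi)=-\int_0^sZ\,\mathbf 1\{Y+rZ<\eta\}\,dr.$$
For fixed $r$, symmetrize and order the sample by the values of $Y+rZ$. The supremum over $\eta$ becomes a maximum of partial sums with random signs. Doob's $L^2$ inequality then gives
$$\mathbb E\sup_\eta\big|(P_N-\mathbb E)\,Z\mathbf 1\{Y+rZ<\eta\}\big|\le4/\sqrt N.$$
Thus $\Delta=\max\{\Delta_N(x^*),\Delta_N(\hat x)\}$ satisfies $\mathbb E\Delta\le6\delta/\sqrt N$.

Use the feasible point of Lemma 3.4 when that lemma applies, and the feasible point $\bar x$ otherwise. This gives
$$\operatorname{dist}(x^*,S_N(\beta))\le\frac{2\delta\Delta}{Q(\alpha/4)}+2\cdot\mathbf 1_{G_N(\alpha)^c}.$$
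Take expectations and use (9) and (13). The powers of $\delta$ cancel, and $e^{-\alpha N/12}\le 3(\alpha N)^{-1/2}$. This proves (11).

For (12), let $y_1<\dots<y_N$ be the ordered $\eta_j$, and let $x\in S_N(\beta)$. By the argument for (2), $h_N(x,\cdot)$ attains its maximum at some $y_i$. There its left derivative is nonnegative and its right derivative is nonpositive. Its derivative can decrease only at the $y_j$, by at most $1/N$ at each. Consequently
$$h_N(x,y_j)\ge h_N(x,y_i)-\frac{|j-i|}N\,|y_j-y_i|.$$
Apply this to $\lceil\alpha N\rceil$ consecutive indices that include $i$. Lemma 2.1(i) gives $\max_\eta h_N(x,\eta)\le2\alpha$.

The left side of (12) is therefore at most $2\alpha+\mathbb E\sup_{x\in X_0}\Delta_N(x)$, where only $\eta\in[-1,1]$ need be considered. By symmetrization and the contraction inequality [8, Theorem 4.12], the last term is at most an absolute constant times
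$$N^{-1}\,\mathbb E\Big(\Big|\sum_j\sigma_j\Big|+\Big\|\sum_j\sigma_j\xi_j\Big\|_\infty\Big)\le\frac{1+\sqrt{2\log(2n)}}{\sqrt N},$$
where the $\sigma_j$ are independent random signs. ∎

## 4. Sharpness of the probability level

We construct models in which a set of thresholds of probability at least $2\alpha_N$ has slack at most $N^{-1/2}$. The sampling error from the rest of the distribution then violates most of these inequalities at once.

### 4.1. Two families of models

For $k\ge1$, divide the block $A_k=[-2^{1-k},-2^{-k})$ into $J_k$ equal cells, with $J_1=1$. Take weights $\rho_k\ge0$ with sum 1 and with $\rho_k\le8^{-k}$ for $k\ge2$. A *random cell* is chosen by giving each cell of $A_k$ probability $\rho_k/J_k$. Put $\tau_k=\sum_{j\ge k}\rho_j$.

**Example 1 (case (I)).** With probability $1/2$, choose a random cell and draw $Y,Z$ independently and uniformly from it. Otherwise draw them independently and uniformly from $[0,\frac12]$ and $[\frac12,1]$, respectively. Let
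$$\xi=(Y,Z),\qquad \bar x=(1,0),\qquad x(t)=(t,1-t).$$
Since $Z$ dominates $Y$ in first order, $S=X_0$. The objective at $x(t)$ is $v^*+t/4$.

Fix $t\in(0,\frac12]$, and put $\psi_\eta=H(x(t),\eta,\cdot)$ and $B_k=A_k$. For $\eta\in B_k$, only the cell $I$ containing $\eta$ contributes to $\mathbb E\psi_\eta$. Given that cell, $Y$ and $Z$ have the same law and $|x(t)^T\xi-Z|\le t|I|$. Hence
$$\mathbb E\psi_\eta\ge-t\rho_k/J_k^2\qquad(\eta\in B_k).\tag{14}$$
The function $\psi_0=(1-t)(Y-Z)\mathbf 1\{Y<0\}$ has mean zero. Its variance is bounded below by a positive absolute constant, because of block $A_1$. For $\eta\in B_k$ we have $\psi_\eta=\psi_0$ outside an event of probability at most $\tau_k$.

**Example 2 (case (II)).** Choose a random cell, with midpoint $\Gamma$, and draw $Z_1,Z_2$ independently and uniformly from its middle third. Independently, choose another random cell $I$, and draw $Y$ uniformly from the points of $I$ within distance $|I|^2/3$ of its endpoints. Let
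$$\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})=(Z_1,Z_2,2Z_1-Y),\qquad \bar x=(2,0,-1),$$
so that $\bar x^T\xi=Y$.

On each cell, the laws of $Z_i$ and $Y$ have equal mass and are symmetric about the midpoint, and the law of $Y$ lies farther from it. Hence $\varphi_{Z_i}\le\varphi_Y$, and $S$ contains the first two vertices of $X_0$.

Let $B_k$ be the union of the end pieces of the cells of $A_k$, so that $P(Y\in B_k)=\rho_k$. For $i=1,2,3$, put
$$\psi^i_\eta=(\eta-\xi^{(i)})\mathbf 1\{\Gamma<\eta\}-(\eta-Y)_+.$$
Then
$$H(x,\eta,\cdot)\ge\sum_ix_i\psi_\eta^i\qquad(x\in X_0).\tag{15}$$
For $i=1,2$ we have $\mathbb E\psi^i_\eta=\varphi_\Gamma(\eta)-\varphi_Y(\eta)$. For $i=3$ there is an additional term $\mathbb E[(\mathbb E\Gamma-\Gamma)\mathbf 1\{\Gamma<\eta\}]\ge0$.

On a cell of $A_k$, the function $\varphi_\Gamma-\varphi_Y$ vanishes at both endpoints and is Lipschitz with constant $\rho_k/J_k$. Hence
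$$\mathbb E\psi^i_\eta\ge-\rho_k/J_k^3\qquad(\eta\in B_k).\tag{16}$$
The vector $(\psi_0^1,\psi_0^2)=(Y-Z_1,Y-Z_2)$ is centered with nonsingular covariance, and $\psi_0^3=2\psi_0^1$. For $\eta\in B_k$ we have $\psi^i_\eta=\psi^i_0$ outside an event of probability at most $2\tau_k$.

**Densities.** In both examples $\xi$ has a density and bounded support. Given $p>1$, for each $k\ge2$ with $\rho_k>0$ choose
$$J_k=\lceil(8^k\rho_k)^{-q}\rceil\le2(8^k\rho_k)^{-q}.\tag{17}$$
Consider the law of $(Y,Z)$ in Example 1, and the laws of $(Z_1,Z_2)$ and of $Y$ in Example 2. In each, block $k$ spreads mass at most $\rho_k$ uniformly over a set of measure at least $4^{-k}/(9J_k)$. Its contribution to the $L^p$ norm is at most
$$9\cdot4^k\rho_kJ_k^{1/q}\le18\cdot2^{-k}.$$
In Example 2, $Y$ is independent of $(Z_1,Z_2)$, and $\xi$ is an invertible linear image of $(Z_1,Z_2,Y)$. So Assumption 2 holds in both examples. Moreover,
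$$\rho_k/J_k^2\le8^{2kq}\rho_k^{1+2q},\qquad\rho_k/J_k^3\le8^{3kq}\rho_k^{1+3q}.\tag{18}$$

### 4.2. Lower bounds

**Lemma 4.1.** *Let $N\to\infty$ along a sequence. The law of $\xi$, the number $\alpha$, a Borel set $B$, and up to three families of functions $\psi^i_\eta(\xi)$, $\eta\in B\cup\{0\}$, may depend on $N$. Suppose the functions are jointly measurable and uniformly bounded, and that:*

*(i) $b:=P(Y\in B)\ge2\alpha$ and $Nb\to\infty$;*

*(ii) $\mathbb E\psi_0^i=0$, and $\mathbb E\psi^i_\eta\ge-N^{-1/2}$ for $\eta\in B$;*

*(iii) $\sup_{i,\,\eta\in B}\mathbb E(\psi_\eta^i-\psi_0^i)^2\to0$;*

*(iv) $\liminf P(P_N\psi_0^i\ge3N^{-1/2}\text{ for all }i)=\gamma>0$.*

*Then, with probability at least $\gamma-o(1)$, at least $\alpha N$ indices $j$ satisfy $P_N\psi^i_{\eta_j}>0$ for all $i$.*

*Proof.* Call $j$ bad if $\eta_j\in B$ and, for some $i$,
$$\big|(P_N-\mathbb E)(\psi^i_\eta-\psi_0^i)\big|>N^{-1/2}\quad\text{at }\eta=\eta_j.$$
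Condition on $\xi_j$. The $j$-th summand contributes $O(1/N)$. By (iii), the remaining centered sum has variance $o(1/N)$, uniformly over $\eta_j\in B$. Chebyshev's inequality gives $P(j\text{ is bad})=o(b)$.

By Markov's inequality and (i), with probability tending to one there are at most $Nb/4$ bad indices and at least $3Nb/4$ indices with $\eta_j\in B$. This leaves at least $Nb/2\ge\alpha N$ indices with $\eta_j\in B$ that are not bad. On the event in (iv), each of them satisfies $P_N\psi^i_{\eta_j}\ge(3-1-1)N^{-1/2}>0$ for all $i$. ∎

**Theorem 4.2.** *Let $\beta_N\to1$.*

*(a) Fix $1<p\le\infty$ and one of the cases (I), (II). If (10) fails, there is a model of that case satisfying Assumptions 1 and 2 for which*
$$\limsup_{N\to\infty}P\big(v_N(\beta_N)\ge v^*+\tfrac1{10}\big)>0.\tag{19}$$
*One can take $n=2$ in case (I) and $n=3$ in case (II).*

*(b) In either case, and however slowly $\beta_N\to1$, some model with bounded support satisfies Assumption 1 and (19).*

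*(c) Fix $1<p\le\infty$. There are models depending on $N$ that satisfy the hypotheses of Theorem 3.7, with $n=2$ and $\Lambda$ an absolute constant, for which*
$$\liminf_{N\to\infty}P\Big(v_N(\beta_N)-v^*\ge c_q\min\big\{1,\ \alpha_N^{-1-2q}N^{-1/2}\big\}\Big)>0.$$

*Proof.* We first record what the conclusion of Lemma 4.1 means in the two examples.

In Example 1, Lemma 2.1(i) gives $x(t)\notin S_N(\beta_N)$. This set is convex and contains $x(1)=\bar x$, so it contains only points $x(s)$ with $s>t$. Hence
$$v_N(\beta_N)\ge v^*+t/4-\|P_N\xi-\mathbb E\xi\|_\infty,\tag{20}$$
and the last term is $O_P(N^{-1/2})$.

In Example 2, (15) and Lemma 2.1(i) give $S_N(\beta_N)=\emptyset$, so $v_N(\beta_N)=+\infty$.

Put $\rho(N)=4\alpha_N+N^{-1/2}$, which tends to zero.

(a) Since (10) fails and $\kappa>1$, we have $\liminf\sqrt N\rho(N)^\kappa=0$. We can therefore choose $N_2<N_3<\cdots$ so that the numbers $\rho_k=\rho(N_k)$ satisfy
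$$\rho_k\le8^{-k},\qquad8^{3kq}\rho_k^\kappa\le N_k^{-1/2}.$$
Let $\rho_1=1-\sum_{k\ge2}\rho_k$, and define $J_k$ by (17). Use Example 1 with $t=1/2$ in case (I), and Example 2 in case (II).

Apply Lemma 4.1 with $N=N_k$ and $B=B_k$. Condition (i) holds because $b\ge\rho_k/2$. Condition (ii) follows from (14), (16) and (18). Condition (iii) holds because $\tau_k\to0$, and (iv) follows from the central limit theorem. This proves (19).

(b) Choose increasing $N_k$ with $\rho_k=\rho(N_k)\le8^{-k}$, and take $J_k=N_k$ for $k\ge2$. Now (14) and (16) give (ii) directly. The rest of the argument is unchanged.

(c) For large $N$, use Example 1 with $\rho_2=\rho(N)$, $\rho_1=1-\rho_2$, and $J_2$ given by (17). The $L^p$ norm of the density of $\xi$ is bounded by an absolute constant, and so is that of $(Y,\pm(Y-Z)/2)$. Take $B=B_2$ and
$$t=t_N=\min\big\{\tfrac12,\ 8^{-4q}\rho(N)^{-1-2q}N^{-1/2}\big\}.$$
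Condition (i) holds as before, and (ii) follows from (14) and (18). Condition (iii) holds because $\tau_2=\rho(N)\to0$. Condition (iv) follows from the Berry–Esseen theorem, since $\psi_0$ is uniformly bounded and its variance is bounded below.

Finally, $\sqrt N\,t_N\to\infty$ and $t_N\ge c_q\min\{1,\alpha_N^{-1-2q}N^{-1/2}\}$. The claim follows from (20). ∎

Combining Theorems 3.6 and 4.2(a) gives the announced characterization.

**Corollary 4.3.** *Fix $1<p\le\infty$ and one of the cases (I), (II), and let $\beta_N\to1$. Consider all models of that case, with any number of assets, that satisfy Assumptions 1 and 2. The following are equivalent:*

1. *$\liminf N(1-\beta_N)^{2\kappa}>0$;*
2. *$e_N(\beta_N)\to0$ with probability one for every such model;*
3. *$v_N(\beta_N)\to v^*$ in probability for every such model.*

**Remark 2.** By Lemma 2.1(i), $\lim_{\beta\to1}v_N(\beta)=v_N(1-1/N)$ for $N\ge2$. The sequence $\beta_N=1-1/N$ violates (10). Hence $\lim_{N\to\infty}\lim_{\beta\to1}v_N(\beta)=v^*$ can fail, even in probability, for two assets with a bounded density, bounded support and $\bar x\in X_0$. The Slater condition therefore cannot simply be deleted from [15, Theorem 3.5].

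## 5. Conclusions

Under Assumption 1, the CVaR relaxation converges to the complete SSD problem without a Slater point, provided $N$ tends to infinity before $\beta$ tends to 1. For bounded densities with bounded support, the two limits can be taken jointly for all models exactly when $1-\beta_N$ is at least of order $N^{-1/6}$ in case (I), and $N^{-1/8}$ in case (II). Thus a level $\beta<1$ can restore consistency where the unrelaxed SAA lacks it.

These thresholds are worst-case statements, and a particular distribution may allow $\beta_N$ to approach 1 faster. Theorem 3.7 controls the loss in optimal value and the violation of dominance; it gives no rate for the distance to $X^*$. The case $\bar x\notin X_0$ with a single feasible portfolio is not covered.

## References

[1] E. Anderson, H. Xu and D. Zhang, Varying confidence levels for CVaR risk measures and minimax limits, *Math. Program.*, 180 (2020), 327–370.

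[2] D. Dentcheva and W. Römisch, Stability and sensitivity of stochastic dominance constrained optimization models, *SIAM J. Optim.*, 23 (2013), 1672–1688.

[3] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM J. Optim.*, 14 (2003), 548–566.

[4] D. Dentcheva and A. Ruszczyński, Portfolio optimization with stochastic dominance constraints, *J. Bank. Financ.*, 30 (2006), 433–451.

[5] D. Dentcheva and Y. Yi, Relaxation of stochastic dominance constraints via optimal mass transport, arXiv:2509.05744, 2025.

[6] J. Hu, T. Homem-de-Mello and S. Mehrotra, Sample average approximation of stochastic dominance constrained programs, *Math. Program.*, 133 (2012), 171–201.

[7] V. Kaňková and V. Omelčenko, Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric, *Kybernetika*, 54 (2018), 1231–1246.

[8] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

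[9] B. Light, Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR, arXiv:2607.29560, 2026.

[10] Y. Liu and H. Xu, Stability analysis of stochastic programs with second order dominance constraints, *Math. Program.*, 142 (2013), 435–460.

[11] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM J. Optim.*, 13 (2002), 60–78.

[12] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control*, 13 (1975), 271–273.

[13] R. T. Rockafellar and S. Uryasev, Optimization of conditional value-at-risk, *J. Risk*, 2 (2000), 21–41.

[14] H. Sun and H. Xu, Convergence analysis of stationary points in sample average approximation of stochastic programs with second order stochastic dominance constraints, *Math. Program.*, 143 (2014), 31–59.

[15] M. Xue, Y. Shi and H. Sun, Portfolio optimization with relaxation of stochastic second order dominance constraints via conditional value at risk, *J. Ind. Manag. Optim.*, 16 (2020), 2581–2602.
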